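# The distribution of the maximum of a heavy-tailed ARIMA process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M_n$ be the maximum of $n$ observations from an ARIMA$(p,1,q)$ process that starts at zero and has stationary, causal increments. Suppose that the innovations are attracted, without centring, to a strictly stable law of index $\alpha<2$ giving mass $\rho\in(0,1)$ to $(0,\infty)$. For a random walk and fixed $x\ge0$, $P(M_n\le x)$ decays with exponent $\rho$. We show that for an ARIMA process the exponent is a number $\theta\in[\rho,1]$, given by an explicit equation in the extremes of the impulse response.

If $\theta<1$, then $P(M_n\le x)\sim V(x)n^{-\theta}L(n)$ with $L$ slowly varying. If $\theta=1$ and the stable law has two heavy tails, then $nP(M_n\le x)$ has an explicit limit, which is finite except in a boundary case. With symmetric innovations, every exponent in $[1/2,1]$ already occurs for ARIMA$(0,1,1)$, in contrast to Sparre Andersen's universal value $1/2$. The result for $\theta<1$ is proved for general stationary increments, under a joint limit theorem for the sum and the maximum, a moment bound and a polynomial coupling condition.

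## 1 Introduction and summary

Withers and Nadarajah (2013) expand the distribution of the maximum of
$$X_i-rX_{i-1}=e_i+se_{i-1}$$
in powers of the eigenvalues of a Fredholm kernel. Their condition on the kernel excludes $r=1$, the model behind exponential smoothing. There the probability of staying below a fixed level decays like a power of $n$, and the problem is to find the power.

For $r=1$ and $s=0$ the answer is classical. The exponent is $1/2$ for all symmetric continuous innovations (Sparre Andersen, 1954), and it is $\lim P(X_n>0)$ in a stable domain of attraction (Rogozin, 1971). See Aurzada and Simon (2015) for a survey. For dependent increments, Grama, Lauvergnat and Le Page (2018) obtain the exponent $1/2$ for Markov walks with a spectral gap and more than two moments. Aurzada, Guillotin-Plantard and Pène (2018) relate the probability to the expected maximum, and Dembo, Ding and Yan (2019) treat Gaussian autoregressions.

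With heavy tails, sums of a moving average can overshoot their stable limit (Avram and Taqqu, 1992). Basrak, Planinić and Soulier (2018) give the resulting limit law of the standardized maximum. We know of no earlier work that finds the effect of these overshoots at a fixed level. We show that they change the exponent, and we compute it.

Let $\{e_i\}$ be independent and identically distributed, and set $S_n=e_1+\cdots+e_n$. Suppose that $S_n/a_n\Rightarrow Z_1$, where $Z$ is a strictly stable process of index $\alpha\in(0,2)$ and $\rho=P(Z_1>0)\in(0,1)$. Scale $a_n$ so that the Lévy density of $Z$ is $c_\pm|z|^{-1-\alpha}$ for $\pm z>0$, where
$$c_+=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha\rho),\qquad c_-=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha(1-\rho)).$$
Our model is
$$X_0=0,\qquad X_i-X_{i-1}=\sum_{j\ge0}\psi_je_{i-j},\qquad \sum_{j\ge0}\psi_j=1,\qquad |\psi_j|\le Cr_0^j, \tag{1.1}$$
where $0<r_0<1$. After the innovations are multiplied by a constant, this covers all causal ARMA increments whose moving average polynomial does not vanish at 1. We assume neither invertibility nor a density. Set
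$$M_n=\max_{0\le i\le n}X_i,\qquad u_n(x)=P(M_n\le x),\quad x\ge0 .$$

The impulse response of $X$ is $\Psi_j=\psi_0+\cdots+\psi_j$. Set $b_+=\sup_j\Psi_j\ge1$ and $b_-=\max(0,-\inf_j\Psi_j)$. For $0\le q<\alpha$, set
$$\kappa_0(q)=\pi^{-1}\Gamma(1+q)\Gamma(\alpha-q)\sin(\pi(q-\alpha\rho)),$$
$$\kappa(q)=\kappa_0(q)-c_+\int_{1/b_+}^1\frac{(1-z)^q}{z^{1+\alpha}}\,dz-c_-\int_{1/b_-}^\infty\frac{(1+z)^q}{z^{1+\alpha}}\,dz, \tag{1.2}$$
where the last integral is zero if $b_-=0$. Finally, set
$$\gamma=\sup\{q\in[0,\alpha):\kappa(q)\le0\},\qquad \theta=\gamma/\alpha. \tag{1.3}$$

We prove that $u_n(x)=n^{-\theta+o(1)}$ for every $x\ge0$, with the following refinements.

* If $\theta<1$, then $u_n(x)\sim V(x)n^{-\theta}L(n)$, where $0<V(x)<\infty$ and $L$ is slowly varying. For strictly stable innovations one can take $L=1$.
* If $\theta=1$ and $c_+c_->0$, then $nu_n(x)\to B(x)/|\kappa(\alpha)|$, with $B(x)>0$ explicit. Here $\kappa(\alpha)$ is defined by continuity, and the limit is infinite if $\kappa(\alpha)=0$.
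* If $c_+c_->0$, then $\theta$ has the classical value $\rho$ if and only if $0\le\Psi_j\le1$ for all $j$.

The reason is as follows. A large shock $z>0$ moves the process by $z$ in the long run, but by as much as $b_+z$ on the way. So the process can cross the level although its stable limit does not. This adds a fixed risk on each of about $\log n$ scales, and hence changes the power of $n$.

In Section 2, we find the leading eigenvalue of an operator that multiplies time by a constant. In Section 3, we show that it gives an approximate recurrence relation for general weakly dependent increments. Section 4 solves this relation. Section 5 treats (1.1), and Section 6 works out the ARMA(1,1) equation with $r=1$. As in Denisov and Wachtel (2015), we work from the scaling limit and need no Wiener–Hopf factorization for the process itself. The use of a weak and a strong norm follows Keller and Liverani (1999).

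From now on $p$ and $q$ denote exponents. We write $I(\cdot)$ for an indicator, $z^\pm=\max(\pm z,0)$ and $\mu(f)=\int f\,d\mu$. The positive constants $c$ and $C$ may change from line to line. For Borel functions on $[0,\infty)$, set
$$\omega_q(y)=(1+y)^q,\qquad |f|_q=\sup|f|/\omega_q .$$

## 2 Solution for the limiting process

Let $\nu$ be a measure on $\{(z,w):w\ge z^+\}\setminus\{(0,0)\}$ with $\nu(|z|+w>1)<\infty$ and $\nu(c\,\cdot)=c^{-\alpha}\nu$ for $c>0$. Suppose that its first marginal on $z\ne0$ is the Lévy measure of $Z$. Let $(t_i,z_i,w_i)$ be Poisson points of intensity $dt\,d\nu$, and construct $Z$ with jumps $z_i$ at the times $t_i$. Set
$$W_t=\sup\big(\{Z_{t'}:t'\le t\}\cup\{Z_{t_i-}+w_i:t_i\le t\}\big).$$
Thus $w_i$ is the height reached during the jump $z_i$.

The pair $(Z,W)$ is self-similar of index $1/\alpha$. Also $W_{t+t'}=\max(W_t,Z_t+W'_{t'})$, where $W'$ is an independent copy of $W$. The variable $W_t+\sup_{t'\le t}|Z_{t'}|$ has all moments of order less than $\alpha$.

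The law of $W_t$ has no atoms. Indeed, $W_t>0$ almost surely since $\rho>0$. For $y>0$, the continuity of the law of $Z_{t'}$ gives $P(W_t=y)\le P(W_{t'}\ge y)$, which tends to 0 as $t'\to0$. We shall also use
$$P(Z_t<0,\ W_t<y)>0,\qquad t,y>0. \tag{2.1}$$
This holds for small $t$ by scaling, and then for all $t$ by joining independent pieces.

Set
$$\kappa(q)=\kappa_0(q)-\int_{z<1\le w}(1-z)^q\,d\nu ,$$
and define $\gamma$ and $\theta$ by (1.3). When $w=b_+z^++b_-z^-$, this is (1.2).

**Theorem 2.1** *The function $\kappa$ is convex and is non-positive on $[0,\gamma)$. If $\gamma<\alpha$, then $\kappa(\gamma)=0$. We have $\theta\ge\rho$, with equality if and only if $\nu(w>z^+)=0$. If $0<q<\alpha$ and $\kappa(q)\le0$, then*
$$E[(y-Z_t)^q;\ W_t\le y]\le y^q,$$
*with equality if $\kappa(q)=0$.*

**Proof:** Kill $D_t=y-Z_t$ at $\zeta=\inf\{t:W_t\ge y\}$. The generator of the killed process, applied to $y^q$ at $y=1$, equals
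$$\int\{(1-z)^qI(w<1)-1+qzI(|z|\le1)\}\,d\nu-qd_Z, \tag{2.2}$$
where $d_Z$ is the drift of $Z$. With $I(z<1)$ in place of $I(w<1)$, this is the Lamperti exponent of a stable process killed on leaving a half-line, which is $\kappa_0(q)$. See Caballero and Chaumont (2006) and Kyprianou and Pardo (2022, Chapter 5). So (2.2) equals $\kappa(q)$.

It follows that $\kappa$ is convex and that $\kappa(0)\le0$, which gives the first two statements. Next, $\kappa_0$ vanishes at $\alpha\rho$ and is positive on $(\alpha\rho,\alpha)$. By homogeneity, $\nu(z<1\le w)>0$ if and only if $\nu(w>z^+)>0$. This gives the third statement.

Let $T$ be the minimum of $t$ and the exit time of $D$ from $(\epsilon,1/\epsilon)$. Scaling and Dynkin's formula give
$$E[D_T^q;\ \zeta>T]=y^q+\kappa(q)\,E\int_0^{T\wedge\zeta}D_{t'}^{q-\alpha}\,dt'. \tag{2.3}$$
As $\epsilon\to0$, $D_T^qI(\zeta>T)\to D_t^qI(W_t<y)$, and it is bounded by $(y+\sup_{t'\le t}|Z_{t'}|)^q$. Dominated convergence gives the last statement. $\Box$

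The equation $\kappa(\gamma)=0$ is Cramér's condition for the self-similar Markov process $D$; compare Rivero (2005). We need a spectral gap as well. For $K\ge1$, set
$$\mathcal K_Kf(y)=E\big[f(K^{-1/\alpha}(y-Z_{K-1}));\ W_{K-1}\le y\big].$$
Then $\mathcal K_{KK'}=\mathcal K_K\mathcal K_{K'}$. For $q<\alpha$, these operators are bounded for $|\cdot|_q$, uniformly for bounded $K$.

**Theorem 2.2** *Let $0<q<\alpha$ and $K\ge2$.*

*(a) If $q<\gamma$, then $|\mathcal K_K\omega_q|_q\le CK^{-q/\alpha}$.*

*(b) If $q>\gamma$, set $h(y)=y^\gamma$. There is a positive measure $\chi$ on $(0,\infty)$, with $\chi(h)=1$ and $\chi(\omega_q)<\infty$, such that*
$$|K^\theta\mathcal K_Kf-\chi(f)h|_q\le CK^{-c}|f|_q .$$

**Proof:** Set $\gamma'=\min(q,\gamma)$, $h(y)=y^{\gamma'}$ and $A=3^{\gamma'/\alpha}\mathcal K_3$. By Theorem 2.1, $Ah\le h$, with equality in case (b). We claim that
$$A\omega_q\le\lambda\omega_q+Ch\qquad\text{for some }\lambda<1.$$
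For small $y$ this holds because $A\omega_q(y)\to0$ as $y\to0$. On compact subsets of $(0,\infty)$, $h$ is bounded below. For large $y$, we have $A\omega_q\le Ch$ in case (a), and $A\omega_q/\omega_q\to3^{(\gamma-q)/\alpha}<1$ in case (b). This proves the claim. Iteration gives $A^N\omega_q\le\lambda^N\omega_q+C'h$ for all $N$, and (a) follows.

In case (b), $\mathcal Pf=A(hf)/h$ is a Markov kernel on $(0,\infty)$. The function $v=\omega_q/h\ge1$ satisfies $\mathcal P^Nv\le\lambda v+C'$ for $N\ge1$. We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that, for some $R>2C'/(1-\lambda)$, the measures $\mathcal P^N(y,\cdot)$ with $v(y)\le R$ dominate a common non-zero measure. Then $\mathcal P^N$ has an invariant law $\hat\chi$ with $\hat\chi(v)<\infty$, and its powers converge to $\hat\chi$ geometrically in the operator norm for $\sup|f|/v$.

To check the hypothesis, enclose $\{v\le R\}$ in $[y_0,y_1]\subset(0,\infty)$. Let $\phi$ be the density on $(0,\infty)$ of $P(-Z_1\in\cdot\,,\ W_1\le y_0)$. It is non-zero by (2.1). For $y\ge y_0$ and $f\ge0$,
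$$E[f(y-Z_{2j});\ W_{2j}\le y]\ge\int f(y+z)\phi^{*2j}(z)\,dz .$$
The convolution square of $\min(\phi,1)$ is continuous and non-zero. So $\phi^{*2j}$ is bounded away from zero on an interval of length $cj$. The hypothesis follows on taking $2j=3^N-1$ with $cj>y_1-y_0$.

This proves (b), with $\chi=\hat\chi/h$, when $K$ is a power of $3^N$. For general $K$, apply $K'^\theta\mathcal K_{K'}$ with $1\le K'<3^N$. This operator is bounded and fixes $h$. $\Box$

## 3 A recurrence relation

In this section and the next, $\{Y_i\}$ is any strictly stationary sequence, $X_n=Y_1+\cdots+Y_n$ and $\mathcal F_n=\sigma(Y_i:i\le n)$. Set
$$X_{i,j}=X_j-X_i,\qquad M_{i,j}=\max_{i\le k\le j}X_{i,k},\qquad X^*_{i,j}=\max_{i\le k\le j}|X_{i,k}|,\qquad X_n^*=X^*_{0,n}.$$
Let $a_n\ge1$ be non-decreasing and regularly varying of index $1/\alpha$. We assume the following.

* **(A1)** $(X_n,M_n)/a_n\Rightarrow(Z_1,W_1)$, with $(Z,W)$ as in Section 2.
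* **(A2)** $\sup_nE(X_n^*/a_n)^{p}<\infty$ for all $0<p<\alpha$.
* **(A3)** For some $\beta>0$ and every $g\ge1$ there is, on an enlarged space, a copy $X'$ of $X$, independent of $\mathcal F_0$, such that $P(\sup_k|X_{g,g+k}-X_k'|>1)\le Cg^{-\beta}$.

Limits of the form (A1) arise for regularly varying time series (Basrak, Planinić and Soulier, 2018). There $z$ is the sum of a cluster of extremes and $w$ is its largest partial sum. By the coupling lemma of Berbee (1979), (A3) holds if the coefficients of absolute regularity are $O(g^{-\beta})$.

We use Potter's bounds for $a_n$ without comment. The first step controls the chance that the maximum falls close to the level.

**Theorem 3.1** *There is an $\eta_0>0$ such that, for all $n$, $d$ and $\delta\ge1$,*
$$P(|M_n-d|\le\delta)\le C(\delta/a_n)^{\eta_0}.$$

**Proof:** Set
$$N=\lfloor(a_n/\delta)^{c_1}\rfloor,\qquad g=\lceil nN^{-C_1}\rceil,\qquad m=\lfloor n/N\rfloor-g,\qquad \Delta=a_mN^{-3}.$$
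We may assume that $N$ is large. Note that $N\le a_n^{c_1}$. Using (A2), choose $C_1$ large and then $c_1$ small, so that
$$g\ge N,\qquad g^{-\beta}\le N^{-2},\qquad P(X_g^*>\Delta)\le N^{-2},\qquad\delta\le\Delta .$$

Cut $\{1,\ldots,n\}$ into $N$ blocks of length $m$, each preceded by a gap of length $g$, and a remainder shorter than $g$. Apply (A3) to the blocks in turn. Realize each copy as a function of the observations up to the end of its block and of a new independent uniform variable. The copies are then independent.

Join the first $j$ copies end to end, and let $\tilde X_j$ and $\tilde M_j$ be the endpoint and the maximum of the resulting path. Outside an event of probability $C/N$, for all $j\le N$,
$$|X_{j(m+g)}-\tilde X_j|\le2j\Delta,\qquad|M_{j(m+g)}-\tilde M_j|\le2j\Delta,\qquad|M_n-\tilde M_N|\le3N\Delta. \tag{3.1}$$

If (3.1) holds and $M_n\le\delta$, then the random walk $\tilde X_j-3j\Delta$ is non-positive up to time $N$. By Sparre Andersen's formula, the probability of the latter event is the coefficient of $z^N$ in
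$$\exp\sum_{j\ge1}z^jP(\tilde X_j\le3j\Delta)/j .$$
By (A1) and (3.1), $P(\tilde X_j\le3j\Delta)\le1-\rho/2$ for $j\le N$. Comparison with $(1-z)^{\rho/2-1}$ bounds the coefficient by $CN^{-\rho/2}$. Hence
$$P(M_n\le\delta)\le C(\delta/a_n)^c,\qquad\delta\ge1. \tag{3.2}$$

Now set $J=\lfloor N^{1/2}\rfloor$ and $n'=J(m+g)$. If (3.1) holds and $|M_n-d|\le\delta$, then $|\tilde M_N-d|\le a_m$. There are two cases.

If $\tilde M_N>\tilde M_J$, then $\tilde M_N$ is $\tilde X_J$ plus the maximum of the path formed from the later blocks, which is independent of $\tilde X_J$. Since $Z_1$ is unbounded, $\sup_yP(|X_m-y|\le a_m)\le1-c$ for large $m$. By the Kolmogorov–Rogozin inequality, this case has probability at most $CJ^{-1/2}$.

If $\tilde M_N=\tilde M_J$, then $M_n\le M_{n'}+a_m$. With $\delta'=(a_na_{n'})^{1/2}$, this has probability at most $P(M_{n'}>\delta')+P(M_n\le2\delta')$. By (A2) and (3.2), the sum is at most $CN^{-c}$. $\Box$

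Set
$$\theta^*=\beta/(1+\beta),\qquad p=\alpha\theta^*,$$
and decrease $\eta_0$ so that $\eta_0\le p$. Take
$$0<q<p,\qquad0<\eta\le\min\{q,\ \eta_0(1-q/p)\}/2. \tag{3.3}$$
We use a Hölder seminorm that ignores distances below $1/a_n$, so that lattice laws are allowed:
$$[f]_n=\sup_{0\le y<y'}\frac{|f(y')-f(y)|}{(y'-y+1/a_n)^\eta\,\omega_{q-\eta}(y')}.$$
Note that $[\omega_q]_n\le2$. For $N\ge2n$, set $g=\lceil n^{1/(1+\beta)}\rceil$, $l=N-n-g$ and
$$\mathcal K_{n,N}f(y)=E[f((a_ny-X_l)/a_N);\ M_l\le a_ny].$$

**Theorem 3.2** *Suppose that $n\to\infty$ and $N/n\to K\in[2,\infty)$. Then, uniformly in $f$,*
$$|\mathcal K_{n,N}f-\mathcal K_Kf|_q\le o(1)\,(|f|_q+[f]_N), \tag{3.4}$$
$$[\mathcal K_{n,N}f]_n\le\{K^{-\eta/\alpha}|\mathcal K_K\omega_{q-\eta}|_{q-\eta}+o(1)\}[f]_N+C_K|f|_q. \tag{3.5}$$

**Proof:** By (A1), we can realize $(\hat X,\hat M)=(X_l,M_l)/a_n$ so that it converges almost surely to $(Z,W)=(Z_{K-1},W_{K-1})$. Set $H=1+|\hat X|+|Z|$. By (A2), $EH^p$ is bounded.

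The two arguments of $f$ in (3.4) differ by at most $(1+y)\Theta$, where $\Theta\to0$ almost surely and $1/a_N\le\Theta\le CH$. So the difference at $y$, divided by $\omega_q(y)$, is at most
$$C[f]_N\,E(\Theta^\eta H^{q-\eta})+|f|_q\,E\big[H^q;\ |W-y|\le|\hat M-W|\big].$$
Both expectations tend to 0 uniformly in $y$, since $q<p$ and $W$ has no atoms. This proves (3.4). The argument uses only $\eta\le q$, so it also applies with $q-\eta$ in place of $q$.

For (3.5), take $y<y'$ and set $\delta=y'-y+1/a_n$. The event $\hat M\le y$ contributes to $|\mathcal K_{n,N}f(y')-\mathcal K_{n,N}f(y)|$ at most
$$[f]_N\,(\delta a_n/a_N)^\eta\,\mathcal K_{n,N}\omega_{q-\eta}(y').$$
By (3.4), this gives the first term of (3.5).

By Hölder's inequality, the event $y<\hat M\le y'$ contributes at most
$$C|f|_q\,\omega_q(y')\,P(y<\hat M\le y')^{1-q/p}.$$
We claim that the probability is at most $C\{\delta/(1+y')\}^{\eta_0/2}$. This is trivial if $y'-y>(1+y')/2$. Otherwise, take the geometric mean of the bound $C\delta^{\eta_0}$ from Theorem 3.1 and the bound $C(1+y')^{-\eta_0}$ from (A2). By (3.3), this gives the second term. $\Box$

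We shall need a random level as well as a fixed one. Fix $x\ge0$. Let $m\ge1$, and let $\xi$ be $\mathcal F_m$-measurable with $0\le\xi\le x+X_m^*$. Set
$$\Omega_n=\{M_n\le\xi\},\qquad\mu_n(f)=E[f((\xi-X_n)/a_n);\ \Omega_n].$$
For $m=1$ and $\xi=x$, we have $\mu_n(1)=u_n(x)$.

**Theorem 3.3** *Fix $0<\tau_0<\theta^*$, and $q,\eta$ as in (3.3). There is an $\epsilon>0$ such that, for every $0\le\tau<\min(\theta,\tau_0)$ and $K\ge2$,*
$$\mu_n(\omega_q)\le C(m/n)^\tau,\qquad n\ge m, \tag{3.6}$$
$$|\mu_N(f)-\mu_n(\mathcal K_{n,N}f)|\le C(m/n)^\tau n^{-\epsilon}(|f|_q+[f]_N),\qquad n\ge2m,\quad 2n\le N\le Kn. \tag{3.7}$$
*The constant $C$ does not depend on $m,\xi,n,N$ or $f$.*

**Proof:** We may take $K$ to be an integer. Call $\tau\in[0,\tau_0]$ admissible if $P(\Omega_n)\le C(m/n)^\tau$ for $n\ge m$, uniformly in $m$ and $\xi$. We first prove (3.6) and (3.7) for admissible $\tau$, and then show that every $\tau<\min(\theta,\tau_0)$ is admissible.

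*Step 1.* Let $\tau$ be admissible. We show that
$$E[(1+X^*_{Kn}/a_n)^p;\ \Omega_n]\le C(m/n)^\tau,\qquad n\ge m, \tag{3.8}$$
which implies (3.6).

We have $X^*_{Kn}\le X^*_{2m}+\sum_vX^*_{2v,4v}$, summed over $v=m,2m,4m,\ldots$ with $2v<Kn$. Also $\Omega_n\subset\Omega_{\min(v,n)}\in\mathcal F_v$. Apply (A3) across the gap from $v$ to $2v$, and use Hölder's inequality where the coupling fails. For $p<p'<\alpha$, this gives
$$E[(X^*_{2v,4v})^p;\ \Omega_n]\le Ca_v^p\{(m/v)^\tau+v^{-\beta(1-p/p')}\}.$$
Since $\beta(1-p/\alpha)=\theta^*>\tau$, the right side is at most $Ca_v^p(m/v)^\tau$ for $p'$ near $\alpha$. Also $E(X_{2m}^*)^p\le Ca_m^p$.

The sequence $a_v^pv^{-\tau}$ is regularly varying of index $\theta^*-\tau>0$. So these bounds sum like a geometric series, by subadditivity if $p\le1$ and by Minkowski's inequality if $p>1$. This proves (3.8).

*Step 2.* In proving (3.7), we may assume that $n$ is large. Let $X'$ be the copy given by (A3) for the gap from $n$ to $n+g$. Set $D=\xi-X_n$ and
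$$F=f((\xi-X_N)/a_N)\,I(M_{n,N}\le D),\qquad F'=f((D-X_l')/a_N)\,I(M_l'\le D).$$
Then $\mu_N(f)=E[F;\Omega_n]$ and $\mu_n(\mathcal K_{n,N}f)=E[F';\Omega_n]$. Both $|F|$ and $|F'|$ are at most $|f|_qH^q$, where
$$H=1+(\xi+X_N^*+X_l'^{*})/a_n.$$
By (3.8) and independence, $E[H^p;\Omega_n]\le C(m/n)^\tau$.

Set $\delta=(a_ga_n)^{1/2}$. Let $\mathcal B$ be the union of three events: the coupling fails; $X^*_{n,n+g}>\delta$; and $|M_l'-D|\le2\delta$. Their intersections with $\Omega_n$ have probabilities at most
$$Cn^{-\theta^*},\qquad P(\Omega_{\lfloor n/2\rfloor})P(X_g^*>\delta-1)+Cn^{-\beta},\qquad CP(\Omega_n)(\delta/a_n)^{\eta_0},$$
respectively. The second bound uses (A3) across the gap from $\lfloor n/2\rfloor$ to $n$, and the third uses Theorem 3.1. So $P(\mathcal B\cap\Omega_n)\le C(m/n)^\tau n^{-c}$, where $c$ does not depend on $K$ or on $\tau\le\tau_0$. Hölder's inequality gives
$$E[H^q;\ \mathcal B\cap\Omega_n]\le C(m/n)^\tau n^{-c(1-q/p)}.$$

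Outside $\mathcal B$, both $|M_{n,N}-M_l'|$ and $|X_{n,N}-X_l'|$ are at most $2\delta$. So the two indicators agree, and $|F-F'|\le C[f]_N(\delta/a_n)^\eta H^q$. This proves (3.7).

*Step 3.* Let $0<\tau_1<\min(\theta,\tau_0)$. Steps 1 and 2 hold for every $q<p$, and we now use them with $\alpha\tau_1<q<\min(\gamma,p)$. By Theorem 2.2(a) and (3.4), there are integers $K$ and $n_0$ such that
$$\mathcal K_{n,Kn}\omega_q\le\tfrac12K^{-\tau_1}\omega_q,\qquad n\ge n_0.$$
Suppose that $\tau$ is admissible, and set $\tau'=\min(\tau+\epsilon,\tau_1)$. By (3.7),
$$\mu_{Kn}(\omega_q)\le\tfrac12K^{-\tau_1}\mu_n(\omega_q)+C(m/n)^{\tau'},\qquad n\ge\max(2m,n_0).$$
Iterate from $n=\max(2m,n_0)$, and use the monotonicity of $P(\Omega_n)$. This shows that $\tau'$ is admissible. Since 0 is admissible, we reach $\tau_1$ in finitely many steps. $\Box$

## 4 The case of weakly dependent increments

Our lower bounds use two facts. First, by (A1)–(A3) and (2.1), for each integer $K\ge2$,
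$$P(X_m<-a_m,\ X_{m,Km}<0,\ M_{m,Km}<a_m)\to P(Z_1<-1)\,P(Z_{K-1}<0,\ W_{K-1}<1)>0. \tag{4.1}$$
On the event in (4.1), $M_{Km}=M_m$ and $M_m-X_{Km}>a_m$.

Second, if $M_n\le M_m$, then $M_{i,n}=0$ for some $i\le m$. So stationarity gives
$$P(M_n\le M_m)\le(m+1)\,u_{n-m}(0),\qquad n\ge m. \tag{4.2}$$
Aurzada, Guillotin-Plantard and Pène (2018) count records in a similar way.

**Theorem 4.1** *Under (A1)–(A3), for $x\ge0$ and $\tau<\min(\theta,\theta^*)$,*
$$c/n\le u_n(x)\le Cn^{-\tau}.$$

**Proof:** The upper bound is (3.6). The lower bound follows from (4.1) with $K=2$ and (4.2) with $n=2m$. $\Box$

**Theorem 4.2** *Suppose that (A1)–(A3) hold, with $\theta<1$ and $\beta>\theta/(1-\theta)$. Then there are a slowly varying $L$ and a function $V:[0,\infty)\to(0,\infty)$ such that*
$$u_n(x)\sim V(x)\,n^{-\theta}L(n),\qquad x\ge0.$$
*Given $M_n\le x$, the law of $-X_n/a_n$ converges weakly to $\chi/\chi(1)$. If $a_n=n^{1/\alpha}$ and the Prokhorov distance in (A1) is $O(n^{-c})$, then one can take $L=1$.*

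**Proof:** The condition on $\beta$ says that $\gamma<p$. Fix $q\in(\gamma,p)$. Choose $\eta$ so that $2\eta$ satisfies (3.3), $2\eta\le\gamma$ and $q-\eta>\gamma$. For an integer $K\ge2$ and $0<\lambda\le1/2$, set
$$n_k=K^k,\qquad A_k=K^\theta\mathcal K_{n_k,n_{k+1}},\qquad\|f\|_k=\max(|f|_q,\ \lambda[f]_{n_k}).$$
Give signed measures the dual norm. Since $\|h\|_k\le1$ and $\|\omega_q\|_k=1$, a positive measure $\sigma$ has norm $\sigma(\omega_q)$. Set $C_0=\chi(\omega_q)\ge1$.

*Step 1.* We choose $K$, $\lambda$ and $k_0$ so that
$$\|A_kf-\chi(f)h\|_k\le\|f\|_{k+1}/(12C_0),\qquad k\ge k_0. \tag{4.3}$$
Let $\|f\|_{k+1}\le1$. By Theorem 2.2(b) and (3.4),
$$|A_kf-\chi(f)h|_q\le CK^{-c}+o(1)\qquad\text{as }k\to\infty.$$
By (3.5), and Theorem 2.2(b) with exponent $q-\eta$,
$$\lambda[A_kf-\chi(f)h]_{n_k}\le CK^{-\eta/\alpha}+o(1)+\lambda(K^\theta C_K+2C_0).$$
So (4.3) holds if we take $K$ large, then $\lambda$ small, then $k_0$ large.

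We also have
$$\varepsilon_k=\|A_kh-h\|_k\to0.$$
Indeed, $|A_kh-h|_q\to0$ by (3.4). By (3.5), the seminorm of $A_kh-h$ with exponent $2\eta$ is bounded. The square of the seminorm with exponent $\eta$ is at most twice the product of these two quantities.

*Step 2.* Set $\chi_{k_0}=\chi$, $\chi_{k+1}=\chi_kA_k$ and $L_k=\chi_k(h)$. We claim that $L_k>0$ and $\|\chi_k\|_k\le2C_0L_k$. This holds at $k_0$. If it holds at $k$, then (4.3) gives $\|\chi_{k+1}-L_k\chi\|_{k+1}\le L_k/6$. Hence $L_{k+1}\ge5L_k/6$ and $\|\chi_{k+1}\|_{k+1}\le7C_0L_k/6$, which proves the claim at $k+1$. It follows that
$$|L_{k+1}/L_k-1|\le2C_0\varepsilon_k. \tag{4.4}$$
So the function defined by $L(n)=L_k$ for $n_k\le n<n_{k+1}$ is slowly varying. It does not depend on the level.

*Step 3.* Set $\sigma_k=n_k^\theta\mu_{n_k}$. Apply (3.7) with $\tau_0=\theta$ and $\tau>\theta-\epsilon/2$. For $n_k\ge2m$, this gives
$$\sigma_{k+1}=\sigma_kA_k+\mathcal E_k,\qquad\|\mathcal E_k\|_{k+1}\le Cm^\theta n_k^{-\epsilon/2}.$$
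Write $\sigma_k=V_k\chi_k+R_k$ with $R_k(h)=0$, and set $Q_k=R_kA_k+\mathcal E_k$. Then
$$(V_{k+1}-V_k)L_{k+1}=Q_k(h)=R_k(A_kh-h)+\mathcal E_k(h),$$
$$R_{k+1}=Q_k-Q_k(h)\chi_{k+1}/L_{k+1}.$$
By Step 2 and (4.3),
$$\|R_{k+1}\|_{k+1}\le3C_0\|Q_k\|_{k+1}\le\tfrac14\|R_k\|_k+3C_0\|\mathcal E_k\|_{k+1}.$$
Hence, for $k\ge j\ge k_0$ and $n_j\ge2m$,
$$\|R_k\|_k\le C\,2^{-c(k-j)}\big(\|\sigma_j\|_j+m^\theta n_j^{-\epsilon/2}\big).$$
By (4.4), $L_j/L_k$ grows more slowly than any exponential in $k-j$, uniformly in $j$. So $V_k$ converges to a finite limit $V_\infty$, and
$$|V_\infty L_j-\sigma_j(h)|\le C\|\sigma_j\|_j\sup_{k\ge j}\varepsilon_k+Cm^\theta n_j^{-\epsilon/2}. \tag{4.5}$$
Also, for fixed $m$ and $\xi$, $\sigma_k(\omega_q)=O(L_k)$.

*Step 4.* Let $f$ be bounded and Lipschitz, and fix $i\ge1$. For large $N$, choose $k$ with $K^i\le N/n_k<K^{i+1}$. Apply (3.7), then (3.4) along subsequences on which $N/n_k$ converges, then Theorem 2.2(b). This gives
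$$|N^\theta\mu_N(f)-\chi(f)V_kL_k|\le\{CK^{-ci}+o(1)\}L_k,$$
where $C$ does not depend on $i$. Since $L_k\sim L(N)$ and $i$ is arbitrary,
$$N^\theta\mu_N(f)/L(N)\to V_\infty\chi(f). \tag{4.6}$$
For $m=1$ and $\xi=x$, set $V(x)=V_\infty\chi(1)$. Since $V$ is non-decreasing, the first two statements follow once we know that $V(0)>0$.

*Step 5.* Take $m=n_{j-1}$ and $\xi=M_m$. By (3.6), $\|\sigma_j\|_j\le Cm^\theta$. By (4.1), $\sigma_j(h)\ge cm^\theta$ for large $j$. So (4.5) gives $V_\infty>0$ for some $j$. For this fixed $m$, (4.6) shows that $n^\theta P(M_n\le M_m)/L(n)$ has a positive limit. By (4.2), $V(0)>0$.

Finally, suppose that (A1) holds at the stated rate. By Strassen's theorem, the coupling in the proof of (3.4) can be made accurate to $O(n^{-c})$ outside an event of probability $O(n^{-c})$. By Theorem 3.1 and (A1), the distribution function of $W_1$ is Hölder continuous. So the $o(1)$ in (3.4) is $O(n^{-c})$, and $\varepsilon_k$ decays geometrically. By (4.4), $L_k$ then has a finite positive limit. $\Box$

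## 5 The case of ARMA increments

We return to (1.1), under the assumptions of Section 1.

**Theorem 5.1** *The process (1.1) satisfies (A1)–(A3) for every $\beta$, with $w=b_+z^++b_-z^-$. If $e_1$ has the law of $Z_1$ and $a_n=n^{1/\alpha}$, then the Prokhorov distance in (A1) is $O(n^{-c})$.*

**Proof:** Write $X_i=X_i^0+U_i$, where
$$X_i^0=\sum_{k=1}^i\Psi_{i-k}e_k=\sum_{j\ge0}\psi_jS_{(i-j)^+},\qquad U_i=\sum_{l\ge0}(\Psi_{i+l}-\Psi_l)e_{-l}. \tag{5.1}$$
Then $\sup_i|U_i|\le U$, where $U=C\sum_lr_0^l|e_{-l}|$ has all moments of order less than $\alpha$. So $X_n^*\le CS_n^*+U$, where $S_n^*=\max_{i\le n}|S_i|$. The moments of $S_n/a_n$ of order less than $\alpha$ are bounded (de Acosta and Giné, 1979), and Etemadi's inequality extends this to $S_n^*/a_n$. This proves (A2).

Replacing $\{e_k:k\le0\}$ by an independent copy changes the increments after time $g$ by at most $Cr_0^g(U+U')$ in total, where $U'$ is a copy of $U$. This proves (A3).

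The limit (A1) is of the type found by Basrak, Planinić and Soulier (2018). We give a direct proof that also yields the rate. For a càdlàg $\phi$ on $[0,1]$ with $\phi(0-)=\phi(0)=0$ and jumps $\Delta\phi$, set
$$\Phi(\phi)=\sup_{t\le1}\{\phi(t-)+b_+(\Delta\phi(t))^++b_-(\Delta\phi(t))^-\}.$$
This functional is Lipschitz for the uniform norm and invariant under time changes, so it is continuous for the $J_1$ topology. Also $\Phi(Z)=W_1$. By Skorokhod's theorem, $\phi_n(t)=S_{\lfloor nt\rfloor}/a_n$ converges in law to $Z$.

Consider a step function $\phi$ whose steps all have length greater than $\delta$. At the $l$th grid point after a jump at $t$, counting from $l=0$, and before the next jump,
$$\sum_j\psi_j\,\phi((i-j)^+/n)=\phi(t-)+\Psi_l\,\Delta\phi(t)+O(r_0^{n\delta}\sup|\phi|).$$
So, up to an error of this order, the maximum of the left side over $i\le n$ is $\Phi(\phi)$, and its value at $i=n$ is $\phi(1)$.

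Let $w'$ be the càdlàg modulus of Billingsley (1999, Section 12). Approximating $\phi_n$ by such step functions gives
$$\Big|\frac{M_n}{a_n}-\Phi(\phi_n)\Big|+\Big|\frac{X_n}{a_n}-\phi_n(1)\Big|\le C\Big\{w'(\phi_n,\delta)+r_0^{n\delta}\sup|\phi_n|+\frac{|e_n|+U}{a_n}\Big\}. \tag{5.2}$$
For $\delta=n^{-1/2}$, the right side tends to 0 in probability by tightness. This proves (A1).

For stable innovations, take $S_i=a_nZ_{i/n}$. Then (5.2) also holds with $Z$ in place of $\phi_n$. Two adjacent increments of $Z$, of total duration $t$, both exceed $\epsilon$ in absolute value with probability at most $Ct^2\epsilon^{-2\alpha}$. By the maximal inequality and the comparison of moduli in Billingsley (1999, Sections 10 and 12),
$$P(w'(Z,\delta)>\epsilon)\le C\delta\epsilon^{-2\alpha},\qquad\epsilon\le1.$$
Taking $\epsilon=n^{-1/10}$ gives the rate. $\Box$

Theorems 2.1, 4.1, 4.2 and 5.1 give the following.

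**Corollary 5.1** *Define $\theta$ by (1.2) and (1.3), and let $x\ge0$. If $\theta<1$, then*
$$u_n(x)\sim V(x)n^{-\theta}L(n),$$
*where $0<V(x)<\infty$ and $L$ is slowly varying. For strictly stable innovations one can take $L=1$. If $\theta=1$, then $u_n(x)=n^{-1+o(1)}$. Moreover $\theta\ge\rho$, with equality if and only if $c_+(b_+-1)=c_-b_-=0$.*

We now sharpen the case $\theta=1$. Suppose that $c_+c_->0$. Then $\kappa_0(q)\to\infty$ as $q\to\alpha$, so $\theta=1$ forces $b_->0$. Hence (2.2) is finite for all $q\ge0$. It extends $\kappa$ continuously, and $\kappa(\alpha)\le0$.

**Theorem 5.2** *Suppose that $\theta=1$ and $c_+c_->0$. For $l\ge0$ and $x\ge0$, set*
$$B_l=\alpha^{-1}|1-\Psi_l|^\alpha\big\{c_+I(\Psi_j\le\Psi_l\text{ for all }j>l)+c_-I(\Psi_j\ge\Psi_l\text{ for all }j>l)\big\},$$
$$P_l(x)=P(X_i\le x\text{ for all }i\ge1\text{ with }\Psi_{l+i}=\Psi_l),\qquad B(x)=\sum_{l\ge0}B_lP_l(x).$$
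*Then $0<B(x)<\infty$ and*
$$nu_n(x)\to B(x)/|\kappa(\alpha)|,$$
*where the limit is infinite if $\kappa(\alpha)=0$.*

**Proof:** The series converges geometrically. For the last $l$ with $\Psi_l=-b_-$, we have $B_l>0$ and $P_l(x)=1$. So $0<B(x)<\infty$. We shall show that the limit comes from one large shock at or before time 0.

*Step 1.* We show that
$$EW_1^{-\alpha}=1/|\kappa(\alpha)|. \tag{5.3}$$
Take $y=1$ in (2.3), which now holds for all $q>0$. By scaling, $\zeta$ has the law of $W_1^{-\alpha}$. The case $q=\alpha$ and Fatou's lemma give $E[D_t^\alpha;\zeta>t]\le1$. The case $q=2\alpha$ then gives $E[D_T^{2\alpha};\zeta>T]\le1+Ct$. This provides uniform integrability for $q=\alpha$, so
$$E[D_t^\alpha;\ \zeta>t]=1+\kappa(\alpha)E\min(\zeta,t),\qquad \big(E[D_t^\alpha;\ \zeta>t]\big)^2\le(1+Ct)P(\zeta>t).$$
If $\kappa(\alpha)=0$, these relations give $E\zeta=\infty$. If $\kappa(\alpha)<0$, the first gives $E\zeta<\infty$, and the second then shows that $E[D_t^\alpha;\zeta>t]\to0$. In both cases (5.3) follows.

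*Step 2.* Fix $l$, and condition on $e_{-l}=z_na_n$, where $z_n\to z\ne0$. By (5.1), this shock contributes $(\Psi_{i+l}-\Psi_l)z_na_n$ to $X_i$. If $(\Psi_{i+l}-\Psi_l)z>0$ for some $i$, then the conditional probability of $M_n\le x$ tends to 0.

Otherwise, set $y=(\Psi_l-1)z\ge0$. The contribution is $-(y+o(1))a_n$, uniformly for $i>\log^2n$. The rest of the process is $o_P(a_n)$, uniformly for $i\le\log^2n$. So the constraints with $i>\log^2n$ hold with probability tending to $P(W_1\le y)$, which is 0 if $y=0$.

If $y>0$, only finitely many $i$ have $\Psi_{l+i}=\Psi_l$. The constraints at these $i$ do not involve $e_{-l}$. They depend only on innovations up to a fixed time, so they are asymptotically independent of the rescaled maximum. At every other $i\ge1$, the shock contributes at most $-ca_n$. So the conditional probability tends to $P_l(x)P(W_1\le y)$.

Now $nP(e_{-l}/a_n\in dz)\to c_\pm|z|^{-1-\alpha}dz$ weakly on $|z|>\delta$. Also
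$$\int_0^\infty P(W_1\le bz)z^{-1-\alpha}\,dz=\alpha^{-1}b^\alpha EW_1^{-\alpha},\qquad b>0.$$
Two given innovations both exceed $\delta a_n$ in absolute value with probability $O(n^{-2})$. So (5.3) gives
$$\lim_{\Lambda\to\infty}\lim_{\delta\to0}\lim_{n\to\infty}nP\Big(M_n\le x,\ \max_{0\le l\le\Lambda}|e_{-l}|>\delta a_n\Big)=\frac{B(x)}{|\kappa(\alpha)|}. \tag{5.4}$$
This proves the theorem if $\kappa(\alpha)=0$. From now on, suppose that $\kappa(\alpha)<0$.

*Step 3.* Choose $\tau\in(1,2)$ with $\kappa(\alpha\tau)<0$. Set
$$m(d)=\min\{m\ge1:a_m\ge d\},\qquad\zeta(d)=\inf\{i:X_i^0>d\}.$$
The function $m$ is regularly varying of index $\alpha$. We show that
$$E\zeta(d)^\tau\le Cm(d)^\tau,\qquad d\ge0. \tag{5.5}$$
By monotonicity, it is enough to take $d\ge d_0$ with $d_0$ large.

Choose $J$ so that $\Psi_0,\ldots,\Psi_J$ take both signs. Let $T$ be the first time of the form $m(d)+kJ$, $k\ge1$, at which the last $J$ innovations are all at most $d$ in absolute value. Then $P(T>m(d)+kJ)\le2^{-k}$, and $P(T=m(d)+J)\to1$ as $d\to\infty$. Set
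$$G=\{\zeta(d)>T\},\qquad d'=\max\Big(d_0,\ d-S_T+C\sum_{k=1}^Tr_0^{T-k}|e_k|\Big),$$
where $|\Psi_j-1|\le Cr_0^j$. By (5.1),
$$\zeta(d)\le T+I(G)\,\zeta'(d'), \tag{5.6}$$
where $\zeta'$ is the copy of $\zeta$ formed from the innovations after $T$. By the proof of Theorem 5.1,
$$(d'/d)I(G)\Rightarrow(1-Z_1)I(W_1\le1)\qquad\text{as }d\to\infty.$$

To obtain uniform integrability, fix $q\in(\alpha\tau,2\alpha)$, and let $y\ge1$. Set $N=m(d)+J\lceil4\log_2(2y)\rceil$. Then
$$P(T>N)\le y^{-4},\qquad P(S_N^*>yd)\le Cy^{-q/2}.$$
Let $T'$ be the first $i$ with $|S_i|>yd$. By the strong Markov property, the following holds outside an event of probability $Cy^{-q}$: $T\le N$, and either $T'>T$ or the walk with $e_{T'}$ replaced by 0 is bounded by $2yd$ up to time $N$.

Consider the case $T'\le T$. Then $X_i^0\ge\Psi_{i-T'}e_{T'}-Cyd$ for $T'\le i\le N$. If $T'\le T-J$, then $G$ forces $|e_{T'}|\le Cyd$, by the choice of $J$. If $T'>T-J$, then $|e_{T'}|\le d$, by the definition of $T$. So in every case $S_T^*\le Cyd$ on $G$. Since $d'\le d+CS_T^*$, we obtain
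$$P(G,\ d'>Cyd)\le Cy^{-q}.$$

It follows that
$$E[m(d')^\tau;\ G]/m(d)^\tau\to E[(1-Z_1)^{\alpha\tau};\ W_1\le1].$$
The limit is less than 1, by (2.3) and Fatou's lemma. Increasing $d_0$ to $d_1$ would add at most $m(d_1)^\tau P(G)$ to the expectation, which is small relative to $m(d)^\tau$ only for $d\gg d_1$. We therefore keep $d_0$ fixed and treat bounded $d$ separately. There are $\lambda<1$ and $d_1\ge d_0$ such that
$$E[m(d')^\tau;\ G]\le\lambda m(d)^\tau+CI(d\le d_1),\qquad d\ge d_0.$$
The event $G$ does not depend on $d_0$, and $P(G)\to P(W_1\le1)<1$. So we may choose $d_0$ at the outset, and then $\lambda$, so that also $P(G)\le\lambda$ for $d\ge d_0$. For a large constant $C_2$, the function $v(d)=m(d)^\tau+C_2$ then satisfies
$$E[v(d');\ G]\le\lambda'v(d),\qquad d\ge d_0,\qquad\lambda'=(1+\lambda)/2.$$

Now iterate (5.6). Since $ET^\tau\le Cm(d)^\tau$, the $k$th term has $\tau$th moment at most $C\lambda'^{\,k}v(d)$. Minkowski's inequality gives (5.5).

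*Step 4.* The event $M_n\le x$ implies that $\zeta(x+U)>n$, and $U$ is independent of $X^0$. By Resnick (1987, Section 4.5), $P(U>y)\le CP(|e_0|>y)$. Hence $P(m(x+U)>y)\le C/y$. By (5.5) and Markov's inequality,
$$nP(M_n\le x,\ U\le\epsilon a_n)\le Cn^{1-\tau}E[m(x+U)^\tau;\ U\le\epsilon a_n]\le C\{m(x+\epsilon a_n)/n\}^{\tau-1}.$$
The right side tends to $C\epsilon^{\alpha(\tau-1)}$. For $\delta$ small compared with $\epsilon$, we also have
$$\limsup_n\,nP\Big(U>\epsilon a_n,\ \max_{0\le l\le\Lambda}|e_{-l}|\le\delta a_n\Big)\le C(r_0^\Lambda/\epsilon)^\alpha .$$
Let $\delta\to0$, then $\Lambda\to\infty$, then $\epsilon\to0$. The part of $nu_n(x)$ omitted from (5.4) tends to 0. $\Box$

**Note 5.1** When $\theta=1$ and either $c_+c_-=0$ or $\kappa(\alpha)=0$, Corollary 5.1 gives the exponent, but we have not found an asymptotic equivalent for $u_n(x)$.

## 6 A numerical example

Consider
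$$X_i-X_{i-1}=e_i+se_{i-1},\qquad X_0=0,\qquad s\ne-1,$$
with symmetric innovations attracted to a stable law of index $\alpha<2$. Then $\rho=1/2$. After rescaling, $\Psi_0=1/(1+s)$ and $\Psi_j=1$ for $j\ge1$.

**Corollary 6.1** *If $s\ge0$, then $\theta=1/2$. As $s$ decreases from $0$ to $-1$, $\theta$ increases continuously and strictly from $1/2$ to $1$. If $s<-1$ and $|1+s|$ is small enough, then $\theta=1$.*

**Proof:** For $s\ge0$, we have $b_+=1$ and $b_-=0$.

For $-1<s<0$, we have $b_+=1/(1+s)$ and $b_-=0$. Then $\kappa$ is convex, is negative at 0 and tends to $\infty$ at $\alpha$. So $\gamma$ is its unique zero. For each fixed $q$, $\kappa(q)$ decreases continuously and strictly to $-\infty$ as $b_+\to\infty$. This gives the second statement.

For $s<-1$, we have $b_+=1$ and $b_-=1/|1+s|$. By (2.2), $\kappa(\alpha)\to-\infty$ as $b_-\to\infty$. $\Box$

**Note 6.1** Take symmetric Cauchy innovations. For $-1<s<0$, $u_n(x)\sim V(x)n^{-\theta}$, where $\theta\in(1/2,1)$ solves
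$$-\pi\theta\cot(\pi\theta)=\int_{1+s}^1(1-z)^\theta z^{-2}\,dz .$$
For $s=-0.5,\ -0.75,\ -0.9$, this gives $\theta\approx0.582,\ 0.721,\ 0.879$.

For $s<-1$, (2.2) gives $\pi\kappa(1)=\log|1+s|-|s|/|1+s|$, which vanishes at $s_0\approx-4.591$. So $\theta<1$ for $s<s_0$. For $s_0<s<-1$, Theorem 5.2 gives
$$nu_n(x)\to\frac{|s|}{|s|-|1+s|\log|1+s|},\qquad x\ge0 .$$
In particular, $u_n(x)\sim1/n$ for $s=-2$. Up to scale, the increments for $s=-2$ are those for $s=-1/2$ in reversed time, yet the two exponents are $1$ and about $0.582$.
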